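# Sharp Limits of Reweighted Proximal Bridge Learning for Treatment Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-aware proximal learning selects a continuous treatment by repeatedly fitting an outcome bridge under weights that depend on the dose. Its guarantees deteriorate with an ill-posedness constant $\chi$. We determine how far better weights can reduce this dependence. We assume no covariates, finite-valued proxies of unrestricted cardinality, a known law of treatment and proxies, a bridge that is $\beta$-Hölder in the dose with $\beta\ge2$, and a strongly concave response.

A weighted fit with finitely many dose features reads the outcomes through finitely many functions of the dose, which we call windows. Suppose a learner chooses $D$ windows adaptively from a menu of size $\exp(O(n^{1/5}))$. We prove that, for $\chi\ge40$, its worst-case regret is at least of order

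$$\min\left\{1,\ \frac{\chi^2}{n}\max\left(1,\frac{\chi^{1/\beta}}{D}\right)\right\}^{\alpha},\qquad \alpha=\frac{2(\beta-1)}{2\beta+1}.$$

A comb of narrow weights attains this order once $D$ exceeds a constant times the logarithm of the inverse regret. Reweighting therefore needs order $\chi^{1/\beta}$ windows to match the sample complexity of unrestricted learners. The usual local-plus-global weight does worse. With a polynomial bridge class and any bandwidth, one update can fail to improve a dose whose regret is at least of order $\min\{1,\chi^2n^{-\alpha}\}$.

## 1 Introduction

Under hidden confounding, a dose can be selected by solving a proximal bridge equation and maximizing the response curve that the solution induces. Garriga et al. [1] propose to solve this equation in a weighted norm. Their weight adds a kernel centered at the current dose to a global term, and it is recentered after each fit.

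Their analysis passes from the weighted bridge loss to the response curve through an ill-posedness constant. In their oracle inequality [1, Corollary 1], the square of this constant multiplies both the estimation error and the approximation error. Weak proxies must inflate the first. It is less clear that they must inflate the second, because the learner controls the weights and may fit many times.

We show that this inflation is a cost of reweighting by dose, and we compute it. A dose weight applies the same window to every proxy direction. When the relation between the proxies changes with the dose, a smooth change of the bridge can leave a signal that no small set of windows collects.

Our contributions, in the model of Section 3, are: **(1)** a regret lower bound for all learners that use $D$ adaptively chosen windows, whatever their regularizer or post-processing; **(2)** a larger lower bound for a single local-plus-global update with a polynomial class, together with an instance on which the population iteration never leaves a suboptimal dose; and **(3)** an algorithm that matches the first bound up to constants whenever $D$ is at least logarithmic in the inverse regret.

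## 2 Related Work

**Decision-oriented and proximal learning.** Weighting toward a pseudo-optimal treatment was proposed by Zou et al. [2] and brought to proximal inference [3] in [1], which applies it to kernel and neural solvers [4–6]. Estimators that use a treatment bridge [7, 8] weight observations by functions of a proxy as well as the dose, so they fall outside the class we bound.

**Minimax rates.** The exponent $\alpha$ is classical for locating the maximum of a regression function [9]. Kim and Wang [10] prove minimax regret bounds for continuous treatments without hidden confounding. Lower bounds for instrumental regression are known with a known operator [11], with observed covariates [12], and under weak identification [13]. These bounds range over all estimators, so they do not separate reweighting from other methods.

**Amplified approximation error.** Seidman [14] showed that least-squares projection can diverge on ill-posed problems. Sieve analyses exclude such behavior through a stability condition [15]. Related effects are contamination bias in regression [16] and the approximation factors of projected fixed-point equations [17]. Our construction exploits the same kind of leakage between directions. Our treatment of adaptive queries follows the chain-rule argument used in adaptive sensing [18].

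**Research gap.** We know of no lower bound that covers adaptively reweighted bridge estimation. In particular, it was not known whether a few well-chosen weighted fits can remove the amplification.

## 3 Background and Problem Setting

### 3.1 Proximal Inference

We observe $n$ independent copies of $(Y,A,Z,W)$. The dose $A$ has density $p$ on $\mathcal A=[-1,1]$. The proxies $Z,W$ take finitely many values, and $U$ is hidden. There are no covariates, which corresponds to one stratum of the problem in [1].

**Assumption 1 (Proximal model).** We have $Y=Y(A)$, $Y(a)\perp A\mid U$, $Y(a)\perp Z\mid(A,U)$, $W\perp(A,Z)\mid U$, and $p(a\mid u)>0$. A function of $U$ with conditional mean zero given $(A,Z)$ vanishes, as does a function of $Z$ with conditional mean zero given $(A,W)$. There is a bridge $h_0$ with $\mathbb E[Y(a)\mid U]=\mathbb E[h_0(a,W)\mid U]$.

Write $T_ag(z)=\mathbb E[g(W)\mid A=a,Z=z]$. For a candidate bridge $h$, let $Th(a,z)=T_a[h(a,\cdot)](z)$ and $m_h(a)=\mathbb E\,h(a,W)$. Then $\mathbb E[Y\mid A,Z]=Th_0(A,Z)$, and the causal response is $m_0=m_{h_0}$. The weighted bridge loss is

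$$\mathcal L_\omega(h)=\mathbb E\big[\omega(A)\{T(h-h_0)(A,Z)\}^2\big].$$

### 3.2 Smoothness, ill-posedness and regret

Fix $\beta\ge2$ and $\Lambda\ge10$, and put $\ell=\lceil\beta\rceil-1$. Let $\|f\|_\beta$ be the maximum of $\sup|f^{(j)}|$ for $j\le\ell$ and the $(\beta-\ell)$-Hölder constant of $f^{(\ell)}$.

**Assumption 2 (Regularity).** For all $a,w,g$:

- (i) $p(a)\ge1/\Lambda$, $P(W=w)\le\Lambda P(W=w\mid A=a)$, and $\mathbb E[Y^2\mid A,Z]\le\Lambda$.
- (ii) $\mathbb E[g(W)^2\mid A=a]\le\chi^2\,\mathbb E[T_ag(Z)^2\mid A=a]$.
- (iii) $\|h_0(\cdot,w)\|_\beta\le\Lambda$.
- (iv) $-\Lambda\le m_0''\le-1/\Lambda$ almost everywhere, and $m_0'(a^\star)=0$ for some $a^\star\in\mathcal A$.

Let $\mathcal P(\chi)$ be the class of laws satisfying both assumptions. By (ii), the weighted ill-posedness constant of [1] is at most $\chi$ for every weight and every bridge class. The regret of a dose $a$ is $m_0(a^\star)-m_0(a)$. We call the law of $(A,Z,W)$ the *design*. Constants $c,C$ depend only on $\beta$ and $\Lambda$ unless stated otherwise.

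### 3.3 What does a weighted bridge fit see?

To allow sample splitting, give each observation an independent uniform tag $F_i\in[0,1]$. A *window* is a bounded measurable function $\psi(a,F)$. Opening it reveals

$$\sum_{i=1}^n\psi(A_i,F_i)\{f(Z_i)+T_{A_i}g(Z_i)\}Y_i\qquad\text{for all functions }f,g.\tag{1}$$

**Definition 1.** A *$D$-window learner* knows the design and sees every $(A_i,Z_i,W_i,F_i)$. It fixes, before seeing the sample, a menu of at most $\exp(\Lambda n^{1/5})$ windows. It opens at most $D$ of them, each chosen using everything seen so far, and then outputs a dose. It may randomize.

Let $R_D(n,\chi)$ be the minimax expected regret of such learners over $\mathcal P(\chi)$. Let $R_\infty(n,\chi)$ be the same quantity for learners that know the design and see all the data.

Up to a term that does not depend on $h$, each of the following objectives involves the outcomes only through $q$ windows.

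| Weighted objective | Restriction | Windows |
|---|---|---|
| Two-stage, exact first stage | Each $h(\cdot,w)$ lies in the span of $e_1,\dots,e_q$ | $\omega e_j$ |
| Two-stage, fitted first stage (KPV [4]) | First-stage features are $e_j(a)f(z)$, $j\le q$ | $\omega e_j$ |
| Moment restriction (PMMR [4], NMMR-V [5]) | Product moment kernel whose dose factor has features $e_1,\dots,e_q$ | $\sqrt\omega\,e_j$ |

The last two rows allow any bridge class. Consider the algorithm of [1] with one of these solvers, the true $p$, and a dose grid of polynomial size. With $S$ fitting rounds and $B$ folds, it is a $qBS$-window learner for large $n$.

The definition does not cover features trained on the outcomes [6], the diagonal-deleted NMMR objective, or kernels of infinite rank. A Gaussian dose kernel of fixed length scale can be truncated at rank $O(\log n)$ with polynomially small entrywise error, and the truncated solver is covered.

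## 4 Limits of Policy-Targeted Weighting

Proofs are in the appendices.

### 4.1 Arbitrary weights

Define

$$r_D=\min\left\{1,\frac{\chi^2}{n}\max\left(1,\frac{\chi^{1/\beta}}D\right)\right\}^\alpha,\qquad \alpha=\frac{2(\beta-1)}{2\beta+1}.$$

**Theorem 1 (Lower bound for reweighting).** For $\chi\ge40$, $n\ge2$ and $D\in\{1,2,\dots,\infty\}$, we have $R_D(n,\chi)\ge c\,r_D$.

The hard design has one weakly identified bridge coordinate and many strongly identified ones. We change the weak coordinate by a bump of width $b$. We change the strong coordinates by $\chi^{-1}$ times that bump, multiplied by oscillations. The small factor permits $N\asymp\chi^{1/\beta}$ distinct frequencies within the Hölder ball.

The resulting signal is orthogonal, at every dose, to the first-stage prediction of the weak coordinate. Each frequency is attached to different values of $Z$. By Bessel's inequality, a window shared by all values of $Z$ collects only an $O(1/N)$ fraction of the signal's energy.

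**Remark 1.** The hard design depends on $(n,\chi,D)$, and its proxies take $O(\chi^{1/\beta})$ values. On the central half of the dose range, its conditional probabilities have Hölder norm $O(b^{-\beta})$. This norm stays bounded as $\chi\to\infty$ at a fixed regret level. The theorem makes no claim about one fixed smooth design as $n\to\infty$.

### 4.2 Local-plus-global weights

Let $K\ge0$ be bounded and supported on $[-1,1]$. The weight of [1] at a current dose $\pi$ is

$$\omega_\pi(a)=\frac{1+\lambda K((\pi-a)/\tau)}{2p(a)}.$$

Let $\mathcal H_d$ consist of the bridges that are polynomials of degree at most $d$ in the dose and arbitrary in $w$. The *population iteration* first minimizes $\mathcal L_{1/(2p)}$ over $\mathcal H_d$. It then repeatedly sets $\pi=\arg\max m_h$ and minimizes $\mathcal L_{\omega_\pi}$.

**Theorem 2 (Lower bound for one centered kernel).** Fix $K$ and $d\ge2$. There are $c,\chi_0,n_0$, depending only on $\beta,K,d$, such that the following hold for all $\chi\ge\chi_0$ and $\tau\in(0,1]$.

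**(a)** For some law in $\mathcal P(\chi)$ and every $\lambda\ge0$, the population iteration selects dose $0$ in every round. This dose has regret at least $c\min\{1,\chi^2\tau^{2\beta-2}\}$.

**(b)** For $n\ge n_0$, there are two laws in $\mathcal P(\chi)$ with the same design, under both of which dose $0$ has regret at least $c\min\{1,\chi^2n^{-\alpha}\}$. Consider any rule that sees the outcomes only through the windows $a^j/p(a)$ and $K(-a/\tau)a^j/p(a)$, $j\le d$. Under one of the two laws, with probability at least $1/3$, it returns a dose no better than $0$.

Part (b) covers a two-stage fit over $\mathcal H_d$ with exact first stage and weight $\omega_0$, for every $\lambda$ and every regularizer. In these examples $Z$ takes eight values and $W$ takes six.

## 5 Algorithms

We now match Theorem 1 using box weights and the fixed class $\mathcal H_\ell$. Write $\mathbb P_n$ for the sample average.

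**Comb fitting.** Given a dose $a_0$, take an interval $[x,x+b]\subset\mathcal A$ that contains it. Let $J$ be a multiple of $\ell+1$ and let $\delta\le b/J$. Place $J$ teeth

$$I_j=x+(j-1)b/J+[0,\delta),\qquad j=1,\dots,J.$$

For each tooth, take $\omega=\mathbf 1_{I_j}/p$ and let $\hat h_j$ minimize

$$\mathbb E[\omega(Th)^2]-2\,\mathbb P_n[\omega Y\,Th]$$

over $\mathcal H_\ell$. Up to an additive constant, this criterion is unbiased for $\mathcal L_\omega(h)$. The $J$ fits open $(\ell+1)J$ windows.

**Projection to a slope.** Set $\hat m=m_{\hat h_j}$ on $I_j$. Fit a polynomial of degree $\ell$ to $\hat m$ by least squares over the union of the teeth. Let $\hat g$ be its derivative at $a_0$.

**Proposition 1 (Slope error).** For every law in $\mathcal P(\chi)$,

$$\mathbb E\{\hat g-m_0'(a_0)\}^2\le C\left(b^{2\beta-2}+\frac{\chi^2\delta^{2\beta}}{b^2}+\frac{\chi^2}{nb^2J\delta}\right).\tag{2}$$

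The bound also holds for a single tooth, with $J=1$ and $\delta=b$.

A single tooth of width $n^{-1/(2\beta+1)}$ gives squared slope error $C\chi^2n^{-\alpha}$, the order in Theorem 2(b). A comb separates the two scales. Narrow teeth control the amplified bias, and their wide spread determines the slope.

**Dose update.** We take projected gradient steps with these slopes, as in Kiefer and Wolfowitz [19]. Later steps receive more data and more teeth. Appendix D gives the schedule.

**Theorem 3 (Matching upper bound).** If $\chi\ge1$ and $C\log(2/r_D)\le D\le\infty$, then $R_D(n,\chi)\le C\,r_D$.

**Remark 2.** The obstacle is the form of the statistics (1), not their number. By (i) and (ii), there is a treatment bridge $\xi$ satisfying $\mathbb E[\xi(a,Z)T_ag(Z)\mid A=a]=\mathbb E\,g(W)$ for all $g$, with $\mathbb E[\xi^2\mid A]\le\Lambda\chi^2$. Let $\kappa$ be the single-tooth kernel of Appendix D. The one statistic $\mathbb P_n[\kappa\xi Y/p]$ estimates the slope with squared error $C\{b^{2\beta-2}+\chi^2/(nb^3)\}$. Estimators of this type appear in [7, 8].

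## 6 Comparison of the Rates

The table gives the sample size needed for a small regret $\rho$ at large $\chi$, in units of $\rho^{-1/\alpha}$ and up to constants. The first row is the threshold below which Theorem 2(b) applies at that regret level. The other rows are both necessary and sufficient.

| Procedure | General $\beta$ | $\beta=2$ |
|---|---|---|
| One local-plus-global update, polynomial class | $\chi^{(2\beta+1)/(\beta-1)}$ | $\chi^5$ |
| Best learner with $D\ge C\log(1/\rho)$ windows | $\chi^2\max(1,\chi^{1/\beta}/D)$ | $\chi^2\max(1,\sqrt\chi/D)$ |
| Unrestricted learner | $\chi^2$ | $\chi^2$ |

With a fixed number of dose features, the optimal sample size falls in inverse proportion to the number of weighted fits until that number reaches order $\chi^{1/\beta}$. For bounded $\chi$, all three rows have the same order.

## 7 Conclusion

In our model, better dose weights reduce the cost of ill-posedness in decision-aware bridge learning by a power of $\chi$. A further factor $\chi^{1/\beta}/D$ in sample size remains, and no choice of $D$ windows removes it. These are worst-case statements and do not conflict with the empirical gains reported in [1]. The upper bound uses the known design. Matching rates with an estimated design or continuous covariates remain open.

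## Appendix A: The Hard Instances

Let $\sigma=5/\chi\le1/8$ and $I=[-1/2,1/2]$. Take a finite label set $\mathcal K$, functions $u_k$ on $\mathcal A$ for $k\in\mathcal K$, and a function $\theta$ supported in $I$ with $\theta'(0)>0$. Write $\operatorname{avg}_k$ for the average over labels. We require

$$\operatorname{avg}_ku_k=0,\quad \operatorname{avg}_ku_k^2\ge\tfrac12,\quad \sigma|u_k|\le\tfrac18,\quad \|\theta\|_\beta\le\tfrac1{10},\quad \sigma\|\theta u_k\|_\beta\le\tfrac1{10}.\tag{3}$$

**Design.** Let $A$ be uniform. Independently, let $Z=(k,\varepsilon)$ be uniform on $\mathcal K\times\{\pm1\}$. The confounder is either a label or a sign. For $a\in I$,

$$P(U=k\mid a,k,\varepsilon)=\frac{1-\varepsilon}4,\qquad P(U=\pm1\mid a,k,\varepsilon)=\frac{3+\varepsilon}8\pm\frac{\sigma u_k(a)}2.$$

For $a\notin I$, replace $\varepsilon$ by $-\varepsilon$ and $\sigma u_k(a)$ by $\sigma u_k(a)+1/4$. If $U$ is a label, set $W=U$. If $U$ is a sign, set $W=U$ with probability $3/4$ and $W=-U$ otherwise.

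**Outcomes.** Define

$$\mu(a,U,W)=\begin{cases}\theta(a)(U-W/2),&U=\pm1,\\-3\sigma\theta(a)u_k(a),&U=k.\end{cases}$$

Then $|\mu|\le3/10$. Under $P_\pm$, the law of $Y(a)$ given $(A,Z,U,W)$ depends only on $(a,U,W)$. It has mean $-a^2/2\pm\mu$ and second moment at most $10$. Each proof below specifies this law. Put $s=\mathbb E[\mu\mid A,Z,W]$ and $\bar s=\mathbb E[\mu\mid A,Z]$, with $\mu$ evaluated at the observed dose.

**Lemma 1.** Under (3):

**(a)** $P_\pm\in\mathcal P(\chi)$, with $m_0(a)=-a^2/2\pm3\theta(a)/32$.

**(b)** $|s|\le3\sigma|\theta u_k|$ and $\bar s=\frac34\sigma\theta u_k\varepsilon$.

**(c)** For $v=\sum_j\psi_j(f_j+T_ag_j)$, there are functions $\psi^{(k)}\in\operatorname{span}\{\mathbf 1_I\psi_j\}$ such that

$$\mathbb E[vs]=\mathbb E[v\bar s]=\tfrac34\sigma\operatorname{avg}_k\mathbb E[\psi^{(k)}\theta u_k],\qquad \mathbb Ev^2\ge\operatorname{avg}_k\mathbb E(\psi^{(k)})^2.$$

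**(d)** With $t=3\theta'(0)/32$, dose $0$ has regret at least $t^2/4$ under both laws. Suppose a learner's observations under $P_+$ and $P_-$ are within total variation $1/3$. Then, under one of them, its dose is no better than $0$ with probability at least $1/3$.

*Proof.* (a) Write $g(\pm1)=\bar g\pm\tilde g$. For $a\in I$,

$$T_ag(k,\varepsilon)=\bar g+\tfrac12\sigma\tilde g\,u_k(a)+\tfrac{1-\varepsilon}4\{g(k)-\bar g\}.\tag{4}$$

Outside $I$, reverse $\varepsilon$ and add $\tilde g/8$.

Suppose $T_ag$ has mean square one. On the half of the $Z$-values where the last term vanishes, its mean square is at most $2$. By (3),

$$(\bar g+\mathbf 1_{a\notin I}\,\tilde g/8)^2+\sigma^2\tilde g^2/8\le2.$$

Hence $|\tilde g|\le4/\sigma$ and $|\bar g|\le1/\sigma$. Subtracting the two halves gives $\operatorname{avg}_k\{g(k)-\bar g\}^2\le16$. Given $A=a$, the labels of $W$ are equally likely. The conditional $L^2$ norm of $g$ is therefore at most $1/\sigma+4/\sigma=\chi$, which proves (ii).

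The labels of $W$ have total probability $1/4$ at every dose. The signs have probabilities $3/8$ on $I$ and $3/8\pm1/16$ outside $I$. This gives (i). Positivity and the conditional independences hold by construction.

The channel from $U$ to $W$ is invertible, so (ii) gives completeness for $U$. Given $U=k$, we have $Z=(k,-1)$ when $A\in I$ and $Z=(k,1)$ otherwise. This gives completeness for $Z$.

Under $P_\pm$, the bridge is $-a^2/2\pm\Delta$, where $\Delta(a,w)=\frac32\theta(a)w$ for signs and $\Delta(a,k)=-3\sigma\theta(a)u_k(a)$ for labels. Indeed, $\mathbb E[\Delta(a,W)\mid U]=\mathbb E[\mu(a,U,W)\mid U]$. Averaging $\Delta$ over $W$ gives $3\theta/32$. Conditions (iii) and (iv) follow from (3).

(b) Only $a\in I$ matters. If $W$ is a label, then $s=\mu$. Otherwise, let $y=4\sigma u_k/(3+\varepsilon)$ be the mean of $U$ given $(A,Z)$ and the event that $U$ is a sign. Then $|y|\le2\sigma|u_k|\le1/4$, and Bayes' rule gives

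$$s=\theta\left(\frac{y+W/2}{1+yW/2}-\frac W2\right)=\frac{3\theta y/4}{1+yW/2}.$$

This proves the bound on $s$. Also,

$$\bar s=\tfrac34\sigma\theta u_k-3\sigma\theta u_k\tfrac{1-\varepsilon}4=\tfrac34\sigma\theta u_k\varepsilon.$$

(c) By (4), the part of $f_j+T_ag_j$ that is odd in $\varepsilon$ does not depend on $a\in I$. The odd part of $v$ on $I$ is thus $\varepsilon\psi^{(k)}$, with $\psi^{(k)}$ in the stated span. The function $\bar s$ is odd and supported on $I$, and odd and even parts are orthogonal.

(d) Under $P_+$, we have $m_0'(0)=t$ and $m_0''\ge-2$, so $m_0(t/2)-m_0(0)\ge t^2/4$. By concavity, no dose $a\le0$ is better than $0$. The case $P_-$ is symmetric. Finally, $P_+(\hat a\le0)+P_-(\hat a\ge0)\ge2/3$. ∎

## Appendix B: Proof of the Lower Bound for Reweighting

### B.1 From the population to the sample

The span of the opened statistics may be badly conditioned, and it is chosen after seeing the data. The next lemma handles both issues.

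We use the Vapnik–Chervonenkis relative deviation inequality [20, Theorem 5.1] in the following form. If a class of sets has at most $e^H$ traces on any $2n$ points, with $H\ge1$, then with probability at least $0.99$ every set $E$ in the class satisfies $|\sqrt{\mathbb P_n(E)}-\sqrt{P(E)}|\le C\sqrt{H/n}$.

**Lemma 2.** Let $Z$ be uniform on $L$ points and independent of $(A,F)$. Let $\mathcal V$ be a union of $M'$ linear spaces of bounded functions of $(A,F,Z)$, each of dimension at most $M$. Put $H=M\log(2nL)+\log M'$. Let $s$ be a bounded function of $(A,Z,W)$. Suppose that

$$(\mathbb E[\mathbf 1_\Gamma vs])^2\le\gamma^2\,\mathbb E[\mathbf 1_\Gamma v^2]$$

for all $v\in\mathcal V$ and all events $\Gamma$ determined by $(A,F)$. Then, with probability at least $0.99$, every $v\in\mathcal V$ satisfies

$$n(\mathbb P_nvs)^2\le C\{n\gamma^2+\|s\|_\infty^2H(L+\log^2n)\}\,\mathbb P_nv^2.$$

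*Proof.* Scale so that $\|s\|_\infty=1$, and let $v^*=\max_z|v(A,F,z)|$. Consider the sets

$$\{|v|>y\},\quad\{v^*>y\},\quad\{v^*\le y',\,|v|>y\},\quad\{v^*\le y',\,vs>y\},$$

for $v\in\mathcal V$ and real $y,y'$. Within each linear space, their traces on $2n$ points are determined by the signs of $O(nL)$ linear forms in $M+2$ variables. There are therefore at most $e^{CH}$ traces in total. With probability at least $0.99$, all these sets satisfy

$$|\sqrt{\mathbb P_n(E)}-\sqrt{P(E)}|\le\eta:=C\sqrt{H/n}.$$

If $\eta>1/2$, the claim follows from Cauchy–Schwarz. Otherwise normalize $\mathbb P_nv^2=1$, the zero case being trivial, and take $\Gamma=\{v^*\le1/\eta\}$.

Markov's inequality gives $\mathbb P_n(|v|>1/\eta)\le\eta^2$, so $P(|v|>1/\eta)\le4\eta^2$. Uniformity of $Z$ gives $P(\Gamma^c)\le4L\eta^2$, and hence $\mathbb P_n(\Gamma^c)\le9L\eta^2$. Thus

$$|\mathbb P_n[\mathbf 1_{\Gamma^c}vs]|\le3\eta\sqrt L.$$

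Next, integrate $P(E)\le2\mathbb P_n(E)+2\eta^2$ over level sets:

$$\mathbb E[\mathbf 1_\Gamma v^2]=\int_0^{1/\eta}2y\,P(\Gamma,|v|>y)\,dy\le4.$$

The hypothesis then gives $|\mathbb E[\mathbf 1_\Gamma vs]|\le2\gamma$.

Finally, $|\mathbb P_n(E)-P(E)|\le2\eta\sqrt{\mathbb P_n(E)}+\eta^2$ and $\mathbb P_n(|vs|>y)\le\min(1,y^{-2})$. Integrating over the level sets of $\pm\mathbf 1_\Gamma vs$ gives

$$|(\mathbb P_n-P)[\mathbf 1_\Gamma vs]|\le2\int_0^{1/\eta}\{2\eta\min(1,1/y)+\eta^2\}\,dy\le C\eta\log(2n).$$

Adding the three bounds and squaring proves the lemma. ∎

### B.2 Proof of Theorem 1

**Parameters.** Set

$$N=\lfloor\sigma^{-1/\beta}\rfloor,\qquad b=\min\left\{\frac12,\left(\frac{N}{n\sigma^2\min(D,N)}\right)^{1/(2\beta+1)}\right\}.$$

Then $b^{2\beta-2}\asymp r_D$. Fix a smooth $\phi$ supported in $[-1,1]$, with $|\phi|\le1$ and $\phi'(0)=1$. For a small constant $c_1$, let

$$\theta(a)=c_1b^\beta\phi(a/b),\qquad u_{(j,i)}(a)=\cos(\pi ja/b+i\pi/2),$$

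where $1\le j\le N$ and $0\le i\le3$. The averages of $u_k$ and $u_k^2$ are $0$ and $1/2$. Also $\|\theta\|_\beta\le Cc_1$ and $\sigma\|\theta u_k\|_\beta\le Cc_1\sigma N^\beta\le Cc_1$. So (3) holds. By Lemma 1(d), it suffices to bound the total variation distance by $1/3$.

**Reduction to Gaussian shifts.** Let $\nu$ be the density of $\zeta+G$, where $\zeta$ has density $1/(\pi\cosh y)$ and $G$ is an independent standard normal. The bounds $|\nu'|\le\nu$ and $|\nu''|\le\nu$ hold for the first density and are preserved by convolution.

Under $P_\pm$, give $Y(a)+a^2/2$ the conditional density $\nu\mp\mu\nu'$. This is a probability density with mean $\pm\mu$ and second moment $1+\pi^2/4$, as Appendix A requires. Given $(A,Z,W)$, the density of $Y+A^2/2$ is then $\nu\mp s\nu'$.

Let $\widetilde P_\pm$ replace this density by $\nu(\cdot\mp s)$. By Taylor's theorem, the two densities differ by at most $\frac12s^2e^{|s|}\nu$. Their chi-squared divergence is therefore at most $Cs^4$. For the whole sample,

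$$\mathrm{KL}(\widetilde P_\pm^n\|P_\pm^n)\le Cn\,\mathbb Es^4\le Cc_1^4(n\sigma^2b^{2\beta+1})\sigma^2\le Cc_1^4N\sigma^2\le Cc_1^4.$$

We may thus work under $\widetilde P_\pm$ at a cost $Cc_1^2$ in total variation. Reveal each $\zeta_i$ to the learner. After subtracting known terms, the outcome vector is $\pm\mathbf s+\mathbf G$, where $\mathbf s=(s_i)_{i\le n}$ and $\mathbf G$ is standard normal.

If $D\ge N$, the divergence between the full samples is $2n\mathbb Es^2\le18c_1^2$, which finishes this case. Assume from now on that $D<N$.

**Energy collected by $D$ windows.** Fix any $D$ windows, and let $e_1,\dots,e_{D_0}$, with $D_0\le D$, be an orthonormal basis of $\operatorname{span}\{\mathbf 1_I\psi_j\}$ in $L^2(A,F)$. On $\{|A|\le b\}$, the functions $u_{(j,0)}$ and $u_{(j,1)}$ are orthogonal with squared norm $b/2$. The remaining $u_k$ are their negatives. Bessel's inequality gives, for each $l$,

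$$\operatorname{avg}_k(\mathbb E[e_l\theta u_k])^2\le\frac{b\|\theta\|_\infty^2}{4N}.$$

Lemma 1(c) and Cauchy–Schwarz now give

$$(\mathbb E[vs])^2\le\gamma^2\,\mathbb Ev^2,\qquad \gamma^2=c_1^2\sigma^2b^{2\beta+1}D/N\le c_1^2/n.$$

The functions $\mathbf 1_\Gamma\psi_j$ are again $D$ windows, so the hypothesis of Lemma 2 holds.

Apply that lemma with $L=8N$, $M\le14N^2$, and $\log M'\le\Lambda Nn^{1/5}$. Put $\delta=b\sigma^{1/\beta}$. Then

$$\|s\|_\infty\le3c_1\delta^\beta,\qquad N\le1/\delta,\qquad \delta^{2\beta+1}\le1/n.$$

Consequently,

$$\|s\|_\infty^2H(L+\log^2n)\le Cc_1^2\{\delta^{2\beta-3}\log(2n/\delta)+\delta^{2\beta-2}n^{1/5}\}\log^2(2n)\le Cc_1^2.$$

The last step uses $\beta\ge2$, which gives $\delta^{2\beta-3}\le n^{-1/5}$ and $\delta^{2\beta-2}\le n^{-2/5}$.

For a choice of windows, let $V\subset\mathbb R^n$ be the span of the coefficient vectors in (1), and let $\Pi_V$ be the orthogonal projection onto $V$. We have shown that, with probability at least $0.99$,

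$$\|\Pi_V\mathbf s\|^2\le Cc_1^2\tag{5}$$

simultaneously for all choices of $D$ windows from the menu.

**Adaptivity.** Condition on the outcome-free data, the $\zeta_i$, and the learner's randomness, and suppose that (5) holds. By Gram–Schmidt, the learner successively observes inner products of $\pm\mathbf s+\mathbf G$ with orthonormal vectors $\mathbf e_l$, each determined by the past. Given the past, the next observation has law $N(\pm\langle\mathbf e_l,\mathbf s\rangle,1)$.

By the chain rule, the divergence between the two transcripts is

$$2\,\mathbb E_+\sum_l\langle\mathbf e_l,\mathbf s\rangle^2=2\,\mathbb E_+\|\Pi_V\mathbf s\|^2\le Cc_1^2.$$

Pinsker's inequality bounds the overall total variation by $0.01+Cc_1$. This is at most $1/3$ for small $c_1$. ∎

## Appendix C: Proof of the Lower Bound for One Centered Kernel

Constants in this appendix may depend on $K$ and $d$. Let $\mathcal S=\operatorname{span}\{x^j,K(-x)x^j:j\le d\}$ on $[-1,1]$.

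**Lemma 3.** For every smooth $\phi$, there are $w_1,w_2\in C_c^\infty(-1,1)$ with disjoint supports such that $\int_{-1}^1\psi\phi(1+w_i)=0$ for all $\psi\in\mathcal S$ and $i=1,2$.

*Proof.* Divide $[-1,1]$ into short equal intervals and color them alternately. As the intervals shrink, the indicator of either color converges weakly to $1/2$. The Gram matrix of an $L^2$ basis of $\phi\mathcal S$ over either color is therefore eventually invertible. Smooth functions supported inside that color can then have any prescribed inner products with the basis. Use one color for each $w_i$. ∎

**Construction.** For part (a), set $\tau_0=\tau$. For part (b), set $\tau_0=n^{-1/(2\beta+1)}$ and take $n_0$ large enough that $\tau_0\le1/8$. Put

$$t_0=c_1\min\{1,\max(\tau,\tau_0)^{\beta-1}/\sigma\}.$$

Fix a smooth $\phi$ supported in $I$, with $\phi(a)=a$ on $[-1/4,1/4]$. We use four labels, carrying the functions $\pm u_1$ and $\pm u_2$.

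If $\tau>1/8$, take $w_i$ from Lemma 3 for this $\phi$, and set

$$\theta(a)=t_0\tau\phi(a/\tau),\qquad u_i(a)=1+w_i(a/\tau).$$

If $\tau\le1/8$, take $w_i$ from Lemma 3 for the function $x\mapsto x$, and set

$$\theta=t_0\phi,\qquad u_i(a)=1+\mathbf 1_{\tau\ge\tau_0}\,w_i(a/\tau)+\tilde w_i(a).$$

Here $\tilde w_1$ and $\tilde w_2$ are supported in $(1/8,1/4)$ and $(-1/4,-1/8)$, respectively, and solve

$$\int_{|a|>\tau}a^j\phi(1+\tilde w_i)=0,\qquad j\le d.$$

Monomials are linearly independent on each of these intervals. The $\tilde w_i$ can therefore be taken from fixed finite-dimensional spaces of smooth functions, with coefficients bounded uniformly in $\tau$.

In both cases the $u_i$ are uniformly bounded, and at each dose at least one of them equals $1$. Moreover $\|\theta\|_\beta\le Cc_1$ and

$$\sigma\|\theta u_i\|_\beta\le C\sigma t_0\max(\tau,\tau_0)^{1-\beta}\le Cc_1.$$

Thus (3) holds for large $\chi_0$ and small $c_1$. Take $Y(a)=-a^2/2\pm\mu+G$ with standard normal $G$. By Lemma 1(d), dose $0$ has regret at least $ct_0^2$, which gives both stated regret levels.

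Call $v=\sum_j\psi_j(f_j+T_ag_j)$ a *test* if the $\psi_j$ are the windows in Theorem 2(b). By Lemma 1(c), $\bar s$ is orthogonal to every test restricted to $\{|a|>\tau\}$. If $\tau\ge\tau_0$, it is also orthogonal to every test restricted to $\{|a|\le\tau\}$.

**Proof of Theorem 2(a).** Let $\bar h(a,w)=-a^2/2$. Under $P_+$, we have $Th_0=T\bar h+\bar s$. For $\omega=1/(2p)$ or $\omega=\omega_0$, and for $h\in\mathcal H_d$, orthogonality gives

$$\mathcal L_\omega(h)=\mathbb E[\omega\{T(h-\bar h)\}^2]+\mathbb E[\omega\bar s^2].$$

The unique minimizer is $\bar h$, whose response curve is maximized at $0$. Induction over the rounds finishes the proof. ∎

**Proof of Theorem 2(b).** Reveal the $U_i$ as well. Let $V\subset\mathbb R^n$ be the span of the evaluated tests. Its dimension is bounded, and it depends only on the $(A_i,Z_i)$. The conditional divergence between the two experiments is $2\|\Pi_V\boldsymbol\mu\|^2$.

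Given the $(A_i,Z_i)$, the entries of $\boldsymbol\mu-\bar{\mathbf s}$ are independent, centered, and bounded by $Cc_1$. Hence

$$\mathbb E\|\Pi_V(\boldsymbol\mu-\bar{\mathbf s})\|^2\le Cc_1^2.$$

To bound $\|\Pi_V\bar{\mathbf s}\|^2$, we may restrict the tests to disjoint regions covering the support of $\theta$ and add the squared projections. Use $\{|a|\le\tau/2\}$ if $\tau>1/8$. Otherwise use $\{|a|\le\tau\}$ and $\{\tau<|a|\le1/2\}$.

If $\tau<\tau_0$, the inner region contributes at most $\sum_i\bar s_i^2\mathbf 1_{|A_i|\le\tau}$. This has expectation at most $Cn\sigma^2t_0^2\tau^3\le Cc_1^2$.

In every remaining case, $\bar s$ is orthogonal to the restricted tests, and these satisfy

$$\|v\|_\infty^2\le(C/\tau_0)\,\mathbb Ev^2.$$

On an inner region, this holds because the tests are dilates by $\tau$ of members of a fixed finite-dimensional space of bounded functions. On the outer region, the tests are restrictions of members of a fixed finite-dimensional space on $I$. Each member is determined by its values on $1/8<|a|\le1/2$, so norm equivalence applies uniformly in $\tau$.

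Let $e$ be the vector formed by an orthonormal basis of one such restricted space. Then

$$\mathbb E\|\mathbb P_nee^\top-\mathrm{Id}\|_F^2\le C/(n\tau_0)\to0.$$

When $\mathbb P_nee^\top\succeq\mathrm{Id}/2$, the region contributes at most $2n|\mathbb P_n[e\bar s]|^2$. By orthogonality, this quantity has expectation at most $C\|\bar s\|_\infty^2\le Cc_1^2$.

Pinsker's inequality bounds the total variation by $Cc_1+C/(n\tau_0)$. Choose $c_1$ small and $n_0$ large, and apply Lemma 1(d). ∎

## Appendix D: Proofs for the Algorithm

**Proof of Proposition 1.** Let $\mathcal E$ be the union of the teeth, so $|\mathcal E|=J\delta$. Put $\omega=\mathbf 1_{\mathcal E}/p$ and $\langle h,h'\rangle_{\mathcal E}=\mathbb E[\omega\,Th\,Th']$. Jensen's inequality and conditions (i) and (ii) give, as in [1, Proposition 3],

$$\int_{\mathcal E}m_h^2\le\Lambda\chi^2\|h\|_{\mathcal E}^2.\tag{6}$$

Let $\mathcal H_{\mathcal E}$ contain the bridges that agree on each tooth with a member of $\mathcal H_\ell$. The combined fit $\hat h$ satisfies $\langle\hat h,v\rangle_{\mathcal E}=\mathbb P_n[\omega Y\,Tv]$ for all $v\in\mathcal H_{\mathcal E}$. Its expectation $\bar h$ is therefore the orthogonal projection of $h_0$ onto $\mathcal H_{\mathcal E}$. Taylor expansion on each tooth gives

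$$\|\bar h-h_0\|_{\mathcal E}^2\le C\delta^{2\beta}|\mathcal E|.\tag{7}$$

Let $\kappa$ be the polynomial of degree at most $\ell$ such that $\int_{\mathcal E}\kappa Q=Q'(a_0)$ for every polynomial $Q$ of degree at most $\ell$. Extend it by zero outside $\mathcal E$. Then $\hat g=\int\kappa\,m_{\hat h}$.

Take the point at a common offset in each tooth. These $J$ points split into groups of $\ell+1$ points with spacing $b/(\ell+1)$. Lagrange interpolation bounds $Q'(a_0)^2$ by $Cb^{-2}$ times the sum of $Q^2$ over any group. Averaging over groups and offsets yields

$$\|\kappa\|_2^2\le C/(b^2|\mathcal E|).\tag{8}$$

For a single tooth, (8) follows by rescaling.

Taylor expansion of $m_0$ at $a_0$ and (8) give $|\int\kappa m_0-m_0'(a_0)|\le Cb^{\beta-1}$. By (6)–(8),

$$\left|\int\kappa(m_{\bar h}-m_0)\right|\le C\chi\delta^\beta/b.$$

Finally, let $v\in\mathcal H_{\mathcal E}$ represent the functional $h\mapsto\int\kappa m_h$. Then $\hat g=\mathbb P_n[\omega Y\,Tv]$, and (6) gives $\|v\|_{\mathcal E}^2\le\Lambda\chi^2\|\kappa\|_2^2$. By (i),

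$$\operatorname{Var}\hat g\le\frac{\Lambda^2\|v\|_{\mathcal E}^2}{n}\le\frac{C\chi^2}{nb^2J\delta}.$$

These three bounds prove (2). ∎

**Proof of Theorem 3.** Regret is bounded, so we may assume that $n$ is large and $\chi^2<n$. Put $S=\lceil C_1\log(2/r_D)\rceil$ for a large constant $C_1$. The hypothesis allows us to assume $D\ge2(\ell+1)^2S$. If necessary, reduce $D$ to $\lceil\chi^{1/\beta}\rceil+2(\ell+1)^2S$. This leaves $r_D$ unchanged and ensures $D\le Cn$.

With $\delta=b/\max(J,\chi^{1/\beta})$, the bound (2) becomes

$$C\left(b^{2\beta-2}+\frac{V_J}{nb^3}\right),\qquad V_J=\chi^2\max(1,\chi^{1/\beta}/J).$$

Index the steps backward as $j=S,\dots,1$, and start from $a_S=0$. Step $j$ uses the observations whose tags lie in its own interval of length $1/(2j^2)$. These intervals can be chosen disjoint. The step uses

$$J_j=(\ell+1)\left\lceil\frac{D}{4(\ell+1)^2j^2}\right\rceil,\qquad b_j=\min\{1,(2j^2V_{J_j}/n)^{1/(2\beta+1)}\}.$$

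The total number of windows is at most $(\ell+1)^2S+\pi^2D/24\le D$.

Let $\hat g_j$ be the comb estimate at $a_j$, clipped to $[-\Lambda,\Lambda]$. Set it to zero if the subsample is empty. Given the tags, this subsample is independent of $a_j$. Its size $n_j$ is binomial, so $\mathbb E(n_j+1)^{-1}\le2j^2/n$. Proposition 1, or the clipping when $b_j=1$, gives

$$\mathbb E\{\hat g_j-m_0'(a_j)\}^2\le Cb_j^{2\beta-2}\le Cj^{4\alpha}r_D.$$

Obtain $a_{j-1}$ by projecting $a_j+\hat g_j/\Lambda$ onto $\mathcal A$ and rounding to a multiple of $1/n$. All windows then come from a fixed menu of size $O(n^2)$, which Definition 1 permits.

By (iv), the map $a\mapsto a+m_0'(a)/\Lambda$ fixes $a^\star$ and contracts by the factor $1-\Lambda^{-2}$. Minkowski's inequality gives

$$\|a_0-a^\star\|_{L^2}\le(1-\Lambda^{-2})^S+\sum_{j=1}^S(1-\Lambda^{-2})^{j-1}\left(Cj^{2\alpha}\sqrt{r_D}+\frac1n\right)\le C\sqrt{r_D}.$$

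The regret of $a_0$ is at most $\Lambda(a_0-a^\star)^2/2$, which proves the theorem. ∎
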